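# How Many Dual Masks Replace an Edge Mask? Near-Optimal Bounds for Low-Rank Gromov-Wasserstein under Sparse Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

The Structurally Robust Gromov-Wasserstein distance of Cheng et al. (2026) filters corrupted edges with two $n\times m$ masks in place of a four-way reliability tensor. We determine the cost of this factorization for low-rank data and sparse corruption, up to logarithmic factors in the exponent. Let both structure matrices have rank at most $r$, let $\varepsilon\ge 1/r$ and $\delta\le 1/8$, and assume $\kappa:=\varepsilon r/\delta\le c\,r^{1/35}$. Then $\exp(\widetilde O(\sqrt\kappa))$ dual masks on one coupling retain a $1-\delta$ fraction of all interactions, with loss at most that of the best unrestricted tensor that discards an $\varepsilon$ fraction. The comparison has no multiplicative or additive error. It allows arbitrary residual noise and depends neither on the number of points nor on the size of the corruptions. Conversely, for $\kappa\ge16$, some Euclidean point clouds require $\exp(\Omega(\sqrt\kappa))$ dual masks. The results concern what masks can represent and do not give an efficient method for optimizing the coupling.

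## 1. Introduction

Shapes, networks and embeddings often have no common coordinate system and must be compared through their internal relations. Given structure matrices $C\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{m\times m}$ with marginals $\mu,\nu$, the Gromov-Wasserstein (GW) problem (Mémoli, 2011) is

$$\mathrm{GW}=\min_{T\in\Pi(\mu,\nu)}\sum_{i,j,k,l}(C_{ij}-D_{kl})^2\,T_{ik}T_{jl},\tag{1}$$

where $\Pi(\mu,\nu)$ is the set of couplings.

A few wrong relations can dominate (1). The most flexible remedy gives every interaction its own reliability weight, which takes $n^2m^2$ variables. Cheng et al. (2026) instead use the product $(T_{ik}-\alpha_{ik})(T_{jl}-\beta_{jl})$. Their Proposition C.8 shows that corruption cancels if two affordable masks cover it. It leaves open when such masks exist, and how much is lost by factorizing.

### Our Contributions

We allow $N$ dual masks on a common coupling and ask how large $N$ must be to match the full tensor.

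- **Upper bound (Theorem 4.1).** For rank $r$, $\varepsilon r\ge1$, $\delta\le1/8$ and $\kappa=\varepsilon r/\delta\le cr^{1/35}$, it suffices to use $\exp(\widetilde O(\sqrt\kappa))$ dual masks with budget $\delta$ to match an edge mask with budget $\varepsilon$.
- **Lower bound (Theorem 5.1).** The exponent $\sqrt\kappa$ is optimal up to logarithms.
- **Two distinct masks are needed (Proposition 5.2).** If each pair is tied by $\alpha=\beta$, as in partial GW, then $\Omega(\varepsilon^2n^2)$ pairs can be necessary even when $\varepsilon r\le4$.

The closest earlier problem is Lovett's (2013) conjecture on zero submatrices of sparse low-rank matrices. It corresponds to one dual mask and no residual noise. Hunter et al. (2024) proved a version for nonnegative matrices with no entry in $(0,1)$. Our setting raises two further difficulties.

- ***Challenge I: Arbitrary magnitudes.*** Distortions have both signs and may occur at many scales. Removing the largest ones exposes smaller ones, and paying for each scale separately gives an exponent linear in $\varepsilon r$.
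- ***Challenge II: Almost all mass, at no extra loss.*** One good rectangle of interactions may be exponentially small. We must retain nearly all interactions, and noise on the uncorrupted ones must not be amplified.

For Challenge I, we track how leverage moves when columns are deleted, which gives one potential for all scales. For Challenge II, every step of the construction preserves the interaction measure in expectation, so its outcomes can be reassembled.

## 2. Our Formulation: Multi-Mask Gromov-Wasserstein

For $x=(i,k)$ and $y=(j,l)$, put $M(x,y)=C_{ij}-D_{kl}$. Then $\operatorname{rank}M\le\operatorname{rank}C+\operatorname{rank}D$. A nonnegative weight $W(x,y)$ has mass $\|W\|_1$ and loss

$$\mathcal L(W)=\sum_{x,y}W(x,y)M(x,y)^2.$$

**Unrestricted edge mask.** The benchmark is

$$\mathrm{EGW}_\varepsilon=\min\{\mathcal L(W):\ T\in\Pi(\mu,\nu),\ 0\le W\le T\otimes T,\ \|W\|_1\ge1-\varepsilon\}.$$

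**Factorized masks.** Given $0\le\alpha_s,\beta_s\le T$ for $s=1,\dots,N$, define the entrywise minimum

$$W=\min\Big\{T\otimes T,\ \sum_{s=1}^N(T-\alpha_s)\otimes(T-\beta_s)\Big\}.\tag{2}$$

Let $\mathrm{SRGW}^N_\delta$ be the minimum of $\mathcal L(W)$ over couplings and masks with $\|W\|_1\ge1-\delta$. This uses $(2N+1)nm$ variables. For $N=1$ the cap is inactive, and we recover the objective of Cheng et al. with one budget on the retained mass.

## 3. The Algorithm: Splitting the Interaction Measure

Fix finite sets $X,Y$, a real matrix $M$ on $X\times Y$ of rank at most $r$, and a set $\Omega\subseteq X\times Y$ of corrupted interactions. Let $P,Q$ be probability measures on $X,Y$. Columns outside the support of the current $Q$ are ignored. Write

$$\Omega_x=\{y:(x,y)\in\Omega\},\qquad d_P(y)=P\{x:y\in\Omega_x\},\qquad h(S)=\sum_{y\in S}h(y).$$

The pair $(P,Q)$ is **$\eta$-clean** if $\mathcal L(\mathbf 1_\Omega\,P\otimes Q)\le\eta\,\mathcal L(P\otimes Q)$.

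**Steps.** A *step* replaces one measure, say $P$, by a random probability measure $P'$ with $\mathbb EP'=P$. Its *price* is $\mathbb E\sum_xP'(x)^2/P(x)$. Along any adaptive sequence of steps, $P\otimes Q$ is a martingale. We use two kinds of step.

- *Conditioning on $g:X\to[0,1]$.* With probability $\sum_xg(x)P(x)$, take $P'\propto gP$. Otherwise take $P'\propto(1-g)P$. The price is at most $2$.
- *Resampling through a channel $\phi(z\mid x)$.* Let $\pi$ be the law of $z$ when $x\sim P$, and let $\rho_z$ be the law of $x$ given $z$. Draw independent *anchors* $z_1,\dots,z_p\sim\pi$ and take $P'=p^{-1}\sum_j\rho_{z_j}$.

**Parameters.** Given $\lambda\ge1$ and $0<\eta\le1/2$, set

$$\Lambda=10^4\lambda/\eta,\quad a=\sqrt{\lambda\eta},\quad\tau=\lceil200\sqrt{\lambda/\eta}\,\rceil,\quad\theta=\Lambda^{-12},\quad t=r\Lambda^{-7}.$$

We assume $r\ge\Lambda^{34}$.

**The frame of $Q$.** For weights $w:Y\to[0,1]$, let $f_x(y)=\sqrt{Q(y)w(y)}\,M(x,y)$ and $V=\operatorname{span}\{f_x\}\subseteq\mathbb R^Y$. Let $v_y$ be the orthogonal projection of the $y$-th coordinate vector onto $V$. Then $\sum_yv_yv_y^\top=I$ on $V$. By Lemma B.2, we can choose $w$ so that

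$$\sum_yQ(y)w(y)\ge\tfrac12,\qquad\ell(y):=\|v_y\|^2\le2rQ(y).\tag{3}$$

Let $G_x=\sum_{y\in\Omega_x}v_yv_y^\top$, and let $E_x$ project onto its eigenvectors with eigenvalue above $\theta$. Define

$$X_Q=\{x:rQ(\Omega_x)\le\Lambda\},\qquad\Psi=\sum_{x\in X_Q}P(x)\sum_{y\in\Omega_x}\|E_xv_y\|^2.$$

By (3), $\operatorname{tr}G_x\le2\Lambda$ on $X_Q$. Given $S\subseteq Y$, call a row $x$ **live** if $\sum_{y\in\Omega_x\cap S}f_x(y)^2>\eta\sum_{y\in S}f_x(y)^2$.

A round has two phases.

- **Phase 1 (Columns).** While $\Psi$ is large, resampling the columns reduces the corruption seen by a typical row.
- **Phase 2 (Rows).** Once $\Psi$ is small, resampling the rows concentrates the corrupted loss on a few columns, which are deleted.

---

**Algorithm 1** One round

**Input:** $(P,Q)$ with $r\,(P\otimes Q)(\Omega)\le\lambda$.

1. Condition $Q$ on $\{d_P\le2\lambda/r\}$.
2. While $\Psi>a$, and at most $\tau$ times, make a column step and recompute the frame.
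3. Fail unless $\Psi\le a$ and $P(X_Q)\ge1/2$. Condition $P$ on $X_Q$. Freeze the frame and set $S=Y$.
4. While $P(\text{live})>1/2$ and $Q(Y\setminus S)\le10\Lambda t/r$, and at most $\tau$ times, make a row step.
5. Fail unless $P(\text{live})\le1/2$ and $Q(Y\setminus S)\le10\Lambda t/r$. Condition $P$ on the rows that are not live, and condition $Q$ on $w\mathbf 1_S$.

The round also fails if a conditioning selects the complementary part. In every case it returns the current pair.

---

By the definition of a live row, a successful round returns an $\eta$-clean pair.

### 3.1. Column step

Put $\xi_{xy}=E_xv_y/\|v_y\|$ if $x\in X_Q$, $y\in\Omega_x$ and $v_y\ne0$. Otherwise put $\xi_{xy}=0$. Let $s(y)=\sum_xP(x)\|\xi_{xy}\|^2$.

A column with $s(y)\ge1/(\Lambda r)$ emits a row $z$ with probability $\phi(z\mid y)=P(z)\|\xi_{zy}\|^2/s(y)$. Every other column emits a dummy symbol $*$. Resample $Q$ through this channel with $p_1=\lfloor r\Lambda^{-34}\rfloor$ anchors.

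### 3.2. Row step

For live $x$, let $u_x$ be the unit vector proportional to $f_x\mathbf 1_{\Omega_x\cap S}$. A live row emits a column $z$ with probability $u_x(z)^2$, and every other row emits $*$. Resample $P$ with $p_2=\lfloor r\Lambda^{-12}\rfloor$ anchors to obtain $P'$. Then set

$$S'=\{y\in S:d_{P'}(y)\le1/t\}.$$

## 4. Theoretical Analysis

Section 4.1 defines a potential for each phase. Section 4.2 states the results, and Section 4.3 derives them from two decrease lemmas.

### 4.1. Setup: Two Potentials

For Phase 1, use the truncated corruption mass

$$U(Q)=\sum_xP(x)\min\{rQ(\Omega_x),\Lambda\}.$$

For Phase 2, let $K_S$ be the orthogonal projection of $\mathbb R^S$ onto $V|_S$. The *leverage* of $y\in S$ is $\ell_S(y)=K_S(y,y)$. Its *excess* $e_S(y)=\ell_S(y)-\ell(y)$ is nonnegative by Lemma B.3. Define

$$A_P(y)=\sum_{x:\,y\in\Omega_x}P(x)\|E_xv_y\|^2,\qquad\Phi(P,S)=\sum_{y\in S}\big[d_P(y)e_S(y)+3A_P(y)\big].$$

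Finally, put $G_x^\perp=(I-E_x)G_x$ and $\overline G(P)=\sum_xP(x)G_x^\perp$. On $X_Q$ we have $\|G_x^\perp\|_F^2\le2\Lambda\theta$.

### 4.2. Main Theorem

**Theorem 4.1** (Dual masks match the edge mask). *There is an absolute $c>0$ with the following property. Let $C,D$ have rank at most $r$. Suppose $\varepsilon r\ge1$, $0<\delta\le1/8$ and $\kappa:=\varepsilon r/\delta\le cr^{1/35}$. Then, for all marginals,*

$$\mathrm{EGW}_\delta\ \le\ \mathrm{SRGW}^N_\delta\ \le\ \mathrm{EGW}_\varepsilon$$

*for some $N$ with*

$$\log N=O\big(\sqrt\kappa\,\log\kappa\,\log^{3/2}(1/\delta)\big).\tag{4}$$

Squared distance matrices in $\mathbb R^d$ have rank at most $d+2$, and Gram matrices have rank at most $d$. The theorem follows from a statement about arbitrary low-rank matrices.

**Theorem 4.2** (Matrix form). *Let $r,\varepsilon,\delta$ satisfy the same conditions, for a suitable absolute constant $c$. Let $\operatorname{rank}M\le r$ and $(P\otimes Q)(\Omega)\le\varepsilon$. There are $N$ as in (4) and measures $0\le P_s\le P$, $0\le Q_s\le Q$ such that $H=\sum_{s\le N}P_s\otimes Q_s$ satisfies*

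$$\mathcal L(H)\le\mathcal L(\mathbf 1_{\Omega^c}\,P\otimes Q),\qquad\|\min\{H,P\otimes Q\}\|_1\ge1-\delta.$$

**Corollary 4.3.**

1. *(Arbitrary structure matrices.) Let $r,\varepsilon,\delta,N$ be as in Theorem 4.1. For any $C,D$, and any $\widetilde C,\widetilde D$ of rank at most $r$,*
$$\sqrt{\mathrm{SRGW}^N_\delta}\le\sqrt{\mathrm{EGW}_\varepsilon}+2\|C-\widetilde C\|_{L^2(\mu\otimes\mu)}+2\|D-\widetilde D\|_{L^2(\nu\otimes\nu)}.$$
2. *(One dual mask.) Under the hypotheses of Theorem 4.1 with $\delta=1/8$, some coupling has a single dual mask that retains mass $\exp(-O(\sqrt{\varepsilon r}\log(2\varepsilon r)))$ and has loss per unit mass at most $\frac43\mathrm{EGW}_\varepsilon$.*

*Remark 4.4.* If $M$ vanishes outside $\Omega$, the largest term of $H$ is supported on a zero rectangle. This gives Lovett's bound up to a logarithm in the exponent, in our sparse range only. We do not settle his conjecture.

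### 4.3. Proof of Theorems 4.1 and 4.2

The following lemmas are proved in Appendix C.

**Lemma 4.5** (Column decrease). *If $d_P\le\Lambda/r$, a column step has price at most $\Lambda^{36}$, and*

$$\mathbb EU(Q')\le U(Q)-\Psi/2+3/\Lambda.$$

**Lemma 4.6** (Row decrease). *Suppose $P$ is supported on $X_Q$, $d_P\le1/t$ on $S$, and both conditions in line 4 hold. A row step has price at most $\Lambda^{36}$, and*

$$\mathbb E\Phi(P',S')\le\Phi(P,S)-\frac\eta4+\frac{40}\Lambda+\frac{14\sqrt r}{\Lambda^2}\,\mathbb E\|\overline G(P')\|_F.$$

**(1) A round succeeds with probability at least $1/96$.** Line 1 succeeds with probability at least $1/2$ and leaves $U\le2\lambda$.

Since $a\ge\eta\ge10^4/\Lambda$, each step in line 2 decreases $U$ by at least $a/4$ in expectation. Hence $\Psi>a$ still holds after $\tau$ steps with probability at most $8\lambda/(a\tau)\le1/25$. The final $U$ exceeds $\Lambda/2$ with probability at most $4\lambda/\Lambda$, and $P(X\setminus X_Q)\le U/\Lambda$. So the test in line 3 passes with probability at least $1/2$. The conditioning then succeeds with probability at least $1/2$.

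At the start of line 4 we have $\Phi\le6a$ and $d_P\le4\lambda/r\le\Lambda/r\le1/t$. Also $0\preceq\overline G\preceq(\Lambda/r)I$ and $\operatorname{tr}\overline G\le2\Lambda$, so $\|\overline G\|_F^2\le2\Lambda^2/r$.

By Lemma B.1, each row step increases $\mathbb E\|\overline G\|_F^2$ by at most $2\Lambda\theta/p_2\le4\Lambda/r$. Since $\tau\le\Lambda$, this expectation stays below $6\Lambda^2/r$. Averaged over the history, the last term of Lemma 4.6 is therefore at most $35/\Lambda$ per step.

Let $q$ be the probability that both loop conditions still hold after $\tau$ steps. Summing Lemma 4.6 gives

$$0\le6a-\tau q\eta/4+75\tau/\Lambda,$$

so $q\le0.12+0.03$.

Next, the quantity $\sum_{y\in S}Q(y)d_P(y)+Q(Y\setminus S)/t$ starts at most at $\Lambda/r$. Resampling preserves its expectation, and deletion cannot increase it. Thus the final $Q(Y\setminus S)$ exceeds $10\Lambda t/r=10\Lambda^{-6}$ with probability at most $1/10$.

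The test in line 5 therefore passes with probability at least $1/2$. By (3), its two conditionings succeed with probabilities at least $1/2$ and $1/3$. The product of the six bounds is $1/96$.

**(2) Repeating rounds without increasing the loss.** Put

$$\delta_0=\delta/5,\qquad J=\lceil192\log(1/\delta_0)\rceil,\qquad\sigma^2=\mathcal L(\mathbf 1_{\Omega^c}\,P\otimes Q).$$

Let $m_j$ be the probability that no round before round $j$ has succeeded. While $m_j>\delta_0$, set

$$\lambda_j=2\varepsilon r/m_j,\qquad\eta_j=\delta_0/(Jm_j).$$

In round $j$, run Algorithm 1 with these parameters on each unfinished pair that meets its input condition. The martingale property and Markov's inequality show that these pairs have total probability at least $m_j/2$. Hence $m_{j+1}\le(1-1/192)m_j$, and at most $J$ rounds are run.

The ratio $\lambda_j/\eta_j=10\kappa J$ is the same in every round. Since $\kappa\ge1/\delta$, we have $\Lambda=O(\kappa\log\kappa)$, so $r\ge\Lambda^{34}$ when $c$ is small enough. The total number of steps is at most $L=O(\sqrt\kappa\,J^{3/2})$.

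For an outcome $\omega$, let $(P_\omega,Q_\omega)$ be the final pair. Let $Z=\mathcal L(P_\omega\otimes Q_\omega)$, and let $Z^\circ$ be the part of this loss outside $\Omega$. Then $\mathbb EZ^\circ=\sigma^2$.

The event $\mathcal F$ that some round succeeds has probability at least $1-\delta_0$. Choose $\mathcal F'\subseteq\mathcal F$ of probability exactly $\delta_0$ on which $Z$ is largest, splitting an outcome if necessary.

Success in round $j$ has probability at most $m_j$. By the choice of $\mathcal F'$, the integral of $Z$ over this event is at most $(m_j/\delta_0)\,\mathbb E[Z;\mathcal F']$. On the same event, $Z-Z^\circ\le\eta_jZ$. Therefore

$$\mathbb E[Z-Z^\circ;\mathcal F]\le\sum_j\frac{\eta_jm_j}{\delta_0}\,\mathbb E[Z;\mathcal F']\le\mathbb E[Z;\mathcal F'].$$

Rearranging gives

$$\mathbb E[Z;\mathcal F\setminus\mathcal F']\le\sigma^2.\tag{5}$$

**(3) Reducing to $N$ terms.** Pad every run to $L$ steps by steps that change nothing. At the end, draw $(x,y)\sim P_\omega\otimes Q_\omega$. Given any initial part of the run, $(x,y)$ has the product law current at that time. So the factor by which step $i$ multiplies the mass of $(x,y)$ has expectation at most $\Lambda^{36}$.

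With probability at least $1-\delta_0$, all $L$ factors are at most $L\Lambda^{36}/\delta_0$. In that case

$$P_\omega(x)\le BP(x),\qquad Q_\omega(y)\le BQ(y),\qquad B:=(L\Lambda^{36}/\delta_0)^L.$$

Define $\widehat P_\omega,\widehat Q_\omega$ by deleting the atoms that violate these bounds, and set both to zero outside $\mathcal F\setminus\mathcal F'$. Then $\overline H=\mathbb E[\widehat P_\omega\otimes\widehat Q_\omega]$ satisfies

$$\overline H\le P\otimes Q,\qquad\|\overline H\|_1\ge1-3\delta_0,\qquad\mathcal L(\overline H)\le\sigma^2,$$

where the last bound is (5).

Let $H_0$ be the average of $N=\lceil4B^2\delta_0^{-4}\rceil$ independent copies of $\widehat P_\omega\otimes\widehat Q_\omega$. The variance of $H_0(x,y)$ is at most $B^2P(x)^2Q(y)^2/N$, so $\mathbb E\|H_0-\overline H\|_1\le\delta_0^2/2$. By Markov's inequality:

- $\|H_0-\overline H\|_1>\delta_0$ has probability at most $\delta_0/2$;
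- $(1-\delta_0)\mathcal L(H_0)>\sigma^2$ has probability at most $1-\delta_0$.

Choose a sample that avoids both events, and put $H=(1-\delta_0)H_0$. Then $\mathcal L(H)\le\sigma^2$ and $\|\min\{H,P\otimes Q\}\|_1\ge1-5\delta_0$. Since $\sqrt N\ge B$, the factors $(1-\delta_0)\widehat P_\omega/\sqrt N$ and $\widehat Q_\omega/\sqrt N$ are bounded by $P$ and $Q$. Finally, $\log N=O(L\log\kappa)$, which is (4). This proves Theorem 4.2.

**(4) Returning to GW.** The first inequality of Theorem 4.1 holds because (2) is an admissible edge mask.

For the second, take an optimal $T$ for $\mathrm{EGW}_\varepsilon$. Split its atoms into copies of mass at most $\varepsilon$, which does not increase the rank of $M$. Form $\Omega$ by adding pairs in decreasing order of $|M|$ until their mass first reaches $\varepsilon$. Then $\Omega$ has mass at most $2\varepsilon$, and the loss outside $\Omega$ is at most $\mathrm{EGW}_\varepsilon$.

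Apply Theorem 4.2 with $P=Q=T$ and parameters $2r,2\varepsilon$, decreasing $c$ accordingly. Merging the copies preserves $\mathcal L(H)$ and cannot decrease the capped mass. Set $\alpha_s=T-P_s$ and $\beta_s=T-Q_s$. ∎

*Proof of Corollary 4.3.* For any $W\le T\otimes T$, replacing $(C,D)$ by $(\widetilde C,\widetilde D)$ changes $\sqrt{\mathcal L(W)}$ by at most the sum of the two approximation errors. Using this twice proves part 1.

For part 2, take $H$ from step (4). Its terms of mass at least $1/(8N)$ have total mass at least $3/4$ and total loss at most $\mathrm{EGW}_\varepsilon$. One of them has the required ratio. ∎

## 5. Lower Bounds

Both constructions use squared Euclidean distances on two clouds with the same index set and weights.

**Setup.** To control all couplings, append the coordinate $b2^i$ to point $i$ in both clouds. This leaves $C_{ij}-D_{ij}$ unchanged. For large $b$, the equality $C_{ij}=D_{kl}$ forces either $\{i,j\}=\{k,l\}$, or both $i=j$ and $k=l$.

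Suppose (2) has zero loss, and consider one of its nonzero terms. If one factor charges $(i,k)$ with $i\ne k$, the other is supported on $\{(i,k),(k,i)\}$. Thus:

($\star$) Either both factors are supported on the diagonal, or one has mass at most $2\max_i\mu_i$.

### 5.1. The Square-Root Exponent

**Theorem 5.1.** *Let $r\ge4$, $0<\delta\le1/8$, $\kappa=\varepsilon r/\delta\ge16$ and $k=\lfloor\sqrt\kappa/4\rfloor$. There are weighted Euclidean clouds, with squared distance matrices of rank at most $r$, such that $\mathrm{EGW}_\varepsilon=0$ and $\mathrm{SRGW}^N_\delta>0$ for all $N\le4^k/2$.*

*Proof.* We adapt the standard set-intersection example (Lovett, 2013; Singer & Sudan, 2021). Put $h=r-3\ge r/4$. For $x\in[h]^k$, let $g_x\in\mathbb R^h$ count the occurrences of each symbol in $x$. Use three groups of points:

| Group | Total mass | Source | Target |
|---|---|---|---|
| I, uniform on $[h]^k$ | $4\delta$ | $g_x$ | $g_x$ |
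| II, uniform on $[h]^k$ | $1/2$ | $g_y$ | $-g_y$ |
| III | $1/2-4\delta$ | $0$ | $0$ |

Split the points until all weights are at most $\delta4^{-k}/2$, and then append the labels. The clouds lie in $\mathbb R^{h+1}$, so the ranks are at most $r$.

Under the identity coupling, a pair is distorted exactly when it joins groups I and II and its two words share a symbol. These pairs have mass at most $4\delta k^2/h\le\varepsilon$. Hence $\mathrm{EGW}_\varepsilon=0$.

The two sides of an undistorted rectangle between I and II use disjoint sets of symbols. Its relative mass is therefore at most $\max_{0\le s\le1}(s(1-s))^k=4^{-k}$. So the diagonal terms of a zero-loss weight (2) cover mass at most $1-4\delta(1-N4^{-k})\le1-2\delta$. By ($\star$), the other terms add at most $\delta/2$. No zero-loss weight is feasible, and the minimum is positive by compactness. ∎

### 5.2. Tied Masks

**Proposition 5.2.** *Let $g\ge2$ divide $n$. There are uniform $n$-point clouds with structure matrices of rank at most $2g+3$ and $\mathrm{EGW}_{1/g}=0$, for which the following holds. Any weight (2) with zero loss, mass at least $1-\delta$, and $\alpha_s=\beta_s$ for all $s$, has $N\ge(1-\delta)(n/g)^2$.*

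*Proof.* Place $g$ equal clusters on unit circles in mutually orthogonal planes through the origin. Within each cluster, use distinct angles in $(0,\pi/2)$ in the source, and double them in the target. Append the labels.

Exactly the distinct pairs within a cluster are distorted, and they have mass at most $1/g$. A tied factor on the diagonal contains at most one point per cluster. Together with ($\star$), this bounds the mass of every tied factor by $g/n$. ∎

For fixed $\delta\le1/8$ and sufficiently large $g$, Theorem 4.1 handles these same clouds with $O_\delta(1)$ untied masks.

## 6. Conclusion

For rank-$r$ data with $\varepsilon r\ge1$, $\delta\le1/8$ and $16\le\varepsilon r/\delta\le cr^{1/35}$, the worst-case number of dual masks needed to match a full reliability tensor is $\exp(\widetilde\Theta(\sqrt{\varepsilon r/\delta}))$. The budget grows from $\varepsilon$ to $\delta$, and the loss does not increase. We have not removed the logarithms or treated denser corruption. The constants and the exponent $1/35$ are not optimized. The construction starts from a given coupling, so it does not address the difficulty of finding one.

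## References

- Barak, Dvir, Wigderson, Yehudayoff (2011). Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. STOC.
- Barak, Kothari, Steurer (2017). Quantum entanglement, sum of squares, and the log rank conjecture. STOC.
- Chapel, Alaya, Gasso (2020). Partial optimal transport with applications on positive-unlabeled learning. NeurIPS.
- Chen, Eldan (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS.
- Cheng, Huang, Song, Zhang, Han, Ding (2026). Achieving structurally robust Gromov-Wasserstein distance via adaptive dual-mask. ICML.
- Cohen, Lee, Musco, Musco, Peng, Sidford (2015). Uniform sampling for matrix approximation. ITCS.
- Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. JCSS.
- Fox, Sudakov (2011). Dependent random choice. Random Structures & Algorithms.
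- Gavinsky, Lovett (2013). En route to the log-rank conjecture: new reductions and equivalent formulations. ECCC.
- Hunter, Milojević, Sudakov, Tomon (2024). Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510.
- Kong, Li, Tang, So (2023). Outlier-robust Gromov-Wasserstein for graph data. NeurIPS.
- Lovett (2013). Communication is bounded by root of rank. arXiv:1306.1877.
- Mémoli (2011). Gromov-Wasserstein distances and the metric approach to object matching. Foundations of Computational Mathematics.
- Séjourné, Vialard, Peyré (2021). The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. NeurIPS.
- Singer, Sudan (2021). Point-hyperplane incidence geometry and the log-rank conjecture. arXiv:2101.09592.
- Sudakov, Tomon (2023). Matrix discrepancy and the log-rank conjecture. arXiv:2311.18524.

## A. Related Work

**Robust Gromov-Wasserstein distances.** Partial, unbalanced and outlier-robust GW (Chapel et al., 2020; Séjourné et al., 2021; Kong et al., 2023) relax the marginals and use the same plan in both factors of (1). The use of two different masks, and its motivation as a substitute for the four-way tensor, come from Cheng et al. (2026).

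**Sparse low-rank matrices.** Gavinsky and Lovett (2013) find zero rectangles of constant relative size when the nonzero density is at most a small multiple of $1/r$. Lovett (2013) conjectured relative size $\exp(-O(\sqrt{\varepsilon r}))$ for real matrices. Singer and Sudan (2021) obtained $\exp(-O(r))$ in general, and Sudakov and Tomon (2023) treated binary matrices. Hunter et al. (2024) obtained $2^{-O(\log r+\sqrt{\varepsilon r})}$ for nonnegative matrices with no entry in $(0,1)$ and average entry $\varepsilon\le1/2$. These statements concern exactly zero rectangles, whereas Theorem 4.2 applies even when $M$ has no zero entry.

**Techniques.** Rescaling to control leverage goes back to Forster (2002), and Barak et al. (2011) used scaling to study sparse matrices. Lemma B.2 is a form of the reweighting theorem of Cohen et al. (2015). Our steps are a discrete localization scheme in the sense of Chen and Eldan (2022), and the anchors are related to dependent random choice (Fox & Sudakov, 2011). Barak, Kothari and Steurer (2017) used reweighting in an analytic analogue of Lovett's theorem.

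## B. Resampling and Leverage

**Lemma B.1.** *Resampling with $p$ anchors has price at most $1+\chi/p$, where $\chi=\sum_z\max_x\phi(z\mid x)$. For any matrices $R_x$,*

$$\mathbb E\Big\|\sum_xP'(x)R_x\Big\|_F^2\le\Big\|\sum_xP(x)R_x\Big\|_F^2+\frac1p\max_{x\in\operatorname{supp}P}\|R_x\|_F^2.$$

*Proof.* The $\rho_{z_j}$ are independent with mean $P$. Hence $\mathbb E\|P'\|^2\le\|P\|^2+\mathbb E\|\rho_z\|^2/p$ for every Euclidean seminorm. This gives the second claim. For the first, note that

$$\mathbb E\sum_x\frac{\rho_z(x)^2}{P(x)}=\sum_{z,x}\rho_z(x)\phi(z\mid x)\le\chi.\qquad∎$$

**Lemma B.2.** *There are weights $w:Y\to[0,1]$ satisfying (3).*

*Proof.* Write $M(x,y)=\langle b_x,g_y\rangle$ in $\mathbb R^r$. For $\gamma>0$, maximize

$$2r\sum_yQ(y)\log w(y)-\log\det F,\qquad F=\gamma I+\sum_yQ(y)w(y)g_yg_y^\top,$$

over $w\in(0,1]^Y$. A maximizer exists because the objective tends to $-\infty$ when a coordinate tends to zero.

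Put $h(y)=Q(y)w(y)g_y^\top F^{-1}g_y$. First-order optimality gives $h(y)\le2rQ(y)$, with equality if $w(y)<1$. Since $h(Y)\le r$, we get $Q\{w<1\}\le1/2$, and so $\sum_yQ(y)w(y)\ge1/2$. By Cauchy–Schwarz, for every $b$,

$$Q(y)w(y)\langle b,g_y\rangle^2\le2rQ(y)\,b^\top Fb.$$

Let $\gamma\to0$ along a sequence on which $w$ converges. In the limit, $f(y)^2\le2rQ(y)\|f\|^2$ for all $f\in V$. This is the required bound on $\ell(y)$. ∎

**Lemma B.3.** *Let $F_S=\sum_{y\in S}v_yv_y^\top$, with pseudoinverse $F_S^+$.*

1. *We have $K_S(y,y')=\langle v_y,F_S^+v_{y'}\rangle$. The kernel $K_S(y,y')-\langle v_y,v_{y'}\rangle$ is positive semidefinite, and $e_S(S)\le\ell(Y\setminus S)$.*
2. *Let $R\subseteq S$, $S'=S\setminus R$ and $\Delta=\ell_{S'}-\ell_S$. Then $\Delta(S')\le\ell_S(R)$, and $\Delta(y)\ge\sum_{y'\in R}K_S(y,y')^2$ for $y\in S'$.*

*Proof.* The formula for $K_S$ is the usual projection formula. Positivity holds because $F_S\preceq I$, so that $F_S^+\succeq I$ on the span of $\{v_y:y\in S\}$. Both bounds on sums follow from $\ell_S(S)=\dim V|_S$, which is monotone in $S$.

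For the last claim, use $\ell_{S'}(y)\ge f(y)^2/\|f\|^2$ for nonzero $f\in V|_{S'}$. Put $l=\ell_S(y)$ and $u=\sum_{y'\in R}K_S(y,y')^2$. If $l=0$, then $u=0$. Otherwise take $f=K_S(y,\cdot)|_{S'}$, which gives $\ell_{S'}(y)\ge l^2/(l-u)\ge l+u$. ∎

## C. Missing Proofs

### C.1. Proof of Lemma 4.5

For $z\ne*$ we have $\phi(z\mid y)\le\Lambda rP(z)$, and it vanishes unless $z\in X_Q$ and $y\in\Omega_z$. Thus $\chi\le\Lambda r+1$, which gives the price bound, and $\pi(z)\le\Lambda^2P(z)$.

Write $x\sim z$ if $x,z\in X_Q$ and $\|E_xE_z\|_F\ge\Lambda^{-2}$.

**Related pairs are rare.** The matrix $G=\sum_{x\in X_Q}P(x)G_x$ has operator norm at most $\Lambda/r$ and trace at most $2\Lambda$. Since $E_x\preceq G_x/\theta$,

$$\sum_{x,z\in X_Q}P(x)P(z)\|E_xE_z\|_F^2=\Big\|\sum_{x\in X_Q}P(x)E_x\Big\|_F^2\le\frac{\|G\|_F^2}{\theta^2}\le\frac{2\Lambda^{26}}r.$$

Consequently,

$$\sum_{x\sim z}P(x)\pi(z)\le2\Lambda^{32}/r.\tag{6}$$

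**They carry substantial corruption.** Fix $y$ with $v_y\ne0$. The vector $\sum_xP(x)\xi_{xy}$ has inner product $s(y)$ with $v_y/\|v_y\|$, so its squared norm is at least $s(y)^2$.

Expand this squared norm. For unrelated pairs, $|\langle\xi_{xy},\xi_{zy}\rangle|\le\Lambda^{-2}\|\xi_{xy}\|\|\xi_{zy}\|$. By Cauchy–Schwarz, they contribute at most $\Lambda^{-2}d_P(y)s(y)$. For related pairs, use the arithmetic–geometric mean inequality and symmetry. This gives

$$s(y)^2\le\sum_{x\sim z,\ y\in\Omega_x}P(x)P(z)\|\xi_{zy}\|^2+\frac{s(y)}{\Lambda r}.$$

Hence

$$\sum_{x\sim z,\ y\in\Omega_x}P(x)\phi(z\mid y)\ge s(y)-\frac1{\Lambda r}.$$

This also holds for columns that emit $*$, since then the right side is negative. Multiply by $rQ(y)$ and sum over $y$. Using (3) and $\Psi=\sum_y\ell(y)s(y)$, we obtain

$$r\sum_{x\sim z}P(x)\pi(z)\rho_z(\Omega_x)\ge\Psi/2-1/\Lambda.\tag{7}$$

**The decrease.** For $x\in X_Q$,

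$$\min\{rQ'(\Omega_x),\Lambda\}\le\frac r{p_1}\sum_{j:\,z_j\not\sim x}\rho_{z_j}(\Omega_x)+\Lambda\,\#\{j:z_j\sim x\}.$$

The terms of $U$ outside $X_Q$ already equal $\Lambda$ and cannot increase. Taking expectations and using (6) and (7),

$$\mathbb EU(Q')\le U(Q)-\Psi/2+1/\Lambda+2p_1\Lambda^{33}/r\le U(Q)-\Psi/2+3/\Lambda.\qquad∎$$

### C.2. Proof of Lemma 4.6

For live $x$ we have $u_x(z)^2\le\ell_S(z)/\eta$. Thus $\chi\le r/\eta+1$, which gives the price bound. By (3) and the loop condition,

$$e_S(S)\le\ell(Y\setminus S)\le20\Lambda t.\tag{8}$$

Write $d'=d_{P'}$, $A'=A_{P'}$ and $R=S\setminus S'$. Note that $\sum_yd'(y)\ell(y)\le2\Lambda$, because $P'$ is supported on $X_Q$. Define

$$\Theta=\sum_{y\in R}\big[(d'(y)-1/t)\,e_S(y)+A'(y)\big].$$

Every summand is nonnegative. We show that deletion lowers $\Phi$ by almost $\Theta$, and then that $\mathbb E\Theta$ is almost $\eta/4$.

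**Step 1: Where the deleted leverage goes.** Fix $P'$. Put $\zeta=\Lambda^{-2}$, $h=1-td'$ on $S'$, and $F_h=\sum_{y\in S'}h(y)v_yv_y^\top$. Then $0\preceq F_h\preceq F_S\preceq I$. Since $td'>1$ on $R$,

$$\operatorname{tr}(I-F_h)\le\ell(Y\setminus S)+t\sum_yd'(y)\ell(y)\le22\Lambda t.$$

So each of $F_h$ and $F_S$ has at most $22\Lambda^3t$ eigenvalues below $1-\zeta$. Let $E$ project onto the intersection of their spectral subspaces for $[1-\zeta,1]$. Then

$$\operatorname{rank}(I-E)\le44r\Lambda^{-4},\qquad F_h\succeq(1-\zeta)E,\qquad\|E(F_S^+-I)\|\le2\zeta.$$

For $y'\in R$, it follows that

$$\sum_{y\in S'}h(y)K_S(y,y')^2\ge(1-\zeta)\|EF_S^+v_{y'}\|^2\ge\|Ev_{y'}\|^2-5\zeta\ell(y').$$

Let $\Delta=\ell_{S'}-\ell_S$. Lemma B.3 now gives

$$t\sum_{S'}d'\Delta=\Delta(S')-\sum_{S'}h\Delta\le e_S(R)+\sum_{y\in R}\|(I-E)v_y\|^2+5\zeta\ell(R).$$

We bound the last two terms. First, $\ell(R)\le2\Lambda t$. Second, split $v_y=E_xv_y+(I-E_x)v_y$ and use $1/t<d'$ on $R$:

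$$\frac1t\sum_{y\in R}\|(I-E)v_y\|^2\le\sum_xP'(x)\sum_{y\in\Omega_x\cap R}\|(I-E)v_y\|^2\le2A'(R)+2\operatorname{tr}\big((I-E)\overline G(P')\big).$$

The trace is at most $\sqrt{44r}\,\Lambda^{-2}\|\overline G(P')\|_F$. Finally,

$$\Phi(P',S')-\Phi(P',S)=\sum_{S'}d'\Delta-\sum_R(d'e_S+3A').$$

Combining these estimates,

$$\Phi(P',S')\le\Phi(P',S)-\Theta+\frac{10}\Lambda+\frac{14\sqrt r}{\Lambda^2}\|\overline G(P')\|_F.\tag{9}$$

**Step 2: An anchor locates part of the potential.** For $y\in S$, let

$$\Gamma(y)=\{y'\in S:K_S(y,y')^2>\Lambda^{-4}\ell_S(y)\ell_S(y')\},$$

and put $\Gamma(*)=\varnothing$. This relation is symmetric. Since $\sum_{y'}K_S(y,y')^2=\ell_S(y)$, we have $\ell_S(\Gamma(y))\le\Lambda^4$.

By (8) and $d_P\le1/t$ on $S$, the $P$-average of $\ell_S(\Omega_x\cap S)$ is at most $22\Lambda$. Hence the live rows with $\ell_S(\Omega_x\cap S)\le88\Lambda$ have mass at least $1/4$. Fix such a row $x$. Because $f_x|_S$ lies in the range of $K_S$,

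$$u_x^\top K_Su_x\ge\frac{\langle u_x,f_x|_S\rangle^2}{\|f_x|_S\|^2}>\eta.$$

By Cauchy–Schwarz, pairs with $y'\notin\Gamma(y)$ contribute at most $\Lambda^{-2}\ell_S(\Omega_x\cap S)\le88/\Lambda$ to this quadratic form. For the other pairs, write

$$K_S(y,y')=K^x(y,y')+\langle(I-E_x)v_y,(I-E_x)v_{y'}\rangle.$$

On $\Omega_x\times\Omega_x$, the second kernel has Frobenius norm $\|G_x^\perp\|_F\le1/\Lambda$. So it contributes at most $1/\Lambda$ on any set of pairs.

By Lemma B.3, $K^x$ is positive semidefinite, with diagonal $b_x(y)=e_S(y)+\|E_xv_y\|^2$. Therefore

$$|u_x(y)u_x(y')K^x(y,y')|\le\tfrac12\big[u_x(y)^2b_x(y')+u_x(y')^2b_x(y)\big].$$

Summing over $y,y'\in\Omega_x\cap S$ with $y'\in\Gamma(y)$, and using symmetry, gives

$$\sum_zu_x(z)^2\,b_x(\Omega_x\cap\Gamma(z))\ge\eta-89/\Lambda.\tag{10}$$

**Step 3: That part is deleted.** Let $\Gamma=\bigcup_j\Gamma(z_j)$. Then

$$\sum_{y\in\Gamma}(d'e_S+A')(y)=\sum_xP'(x)\,b_x(\Omega_x\cap\Gamma)\ge\frac1{p_2}\sum_j\sum_x\rho_{z_j}(x)\,b_x(\Omega_x\cap\Gamma(z_j)).$$

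Since $\pi(z)\rho_z(x)=P(x)\phi(z\mid x)$, inequality (10) shows that the right side has expectation at least $\eta/4-23/\Lambda$.

On $\Gamma\setminus R$ we have $d'e_S+A'\le d'\ell_S\le\ell_S/t$. On $\Gamma\cap R$, the same expression exceeds the corresponding summand of $\Theta$ by $e_S/t\le\ell_S/t$. Thus the left side is at most

$$\Theta+\ell_S(\Gamma)/t\le\Theta+p_2\Lambda^4/t\le\Theta+1/\Lambda.$$

It follows that $\mathbb E\Theta\ge\eta/4-24/\Lambda$. The potential is linear in $P$, so $\mathbb E\Phi(P',S)=\Phi(P,S)$. Taking expectations in (9) proves the lemma. ∎
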